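\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\tri}[3]{\langle #1,#2\,|\,#3\rangle}
\newcommand{\ut}[3]{u_{\tri{#1}{#2}{#3}}}
\newcommand{\dt}[3]{\delta_{\tri{#1}{#2}{#3}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EABC}{\cE_{\tri{A}{B}{C}}}
\newcommand{\MABC}{\mathcal{M}_{\tri{A}{B}{C}}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{SMALL RELATIONS AMONG ELEMENTARY IMSETS:\\ A SHORT PROOF BY CYCLES IN THE CUBE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kashimura, Sei, Takemura and Tanaka on linear relations among elementary imsets with at most three terms on one side. We write imsets as polynomials. If the terms of a relation share a variable, the relation is a circulation on a cube and the theorem can be read off from its cycles. The remaining case is settled by one substitution. The proof allows positive real coefficients, and shows that the given side contains one side of a semi-graphoid relation unless the relation is a multiple of the cyclic three by three relation. The same notation gives short proofs of their theorems on i) generators of the integer kernel of the elementary imsets and ii) the face of a semi-elementary imset.
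\end{abstract}

\section{Introduction}
\label{sec:intro}

In the theory of Studen\'y \cite{stu2005}, a conditional independence statement is represented by an integer vector called an imset. An equality between two positive combinations of elementary imsets then gives an inference rule. The semi-graphoid axioms correspond to an equality with two terms on each side. The next example has three terms on each side and corresponds to a cyclic rule of Studen\'y \cite{stu1992}.

Kashimura, Sei, Takemura and Tanaka \cite[Theorems 6.2 and 6.3]{kstt} showed that these two examples govern all relations with at most three terms on one side. A relation with two terms on one side is a multiple of the first. A relation with three terms on one side either contains the first or is a multiple of the second. Their paper does not name a main theorem. We take this classification, which has the longest proof, as the main one. That proof orders the elementary imsets and follows cancellations from one level of the Boolean lattice to the next. It distinguishes three patterns of levels for two terms, and then six patterns for three terms.

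In this paper we sort the terms $\ut{a}{b}{C}$ by the pair $\{a,b\}$ instead of by the size of $C$. Two and three terms are then handled together, and there are only two cases. If the pairs have a common element, the relation is a circulation on a cube, and the two examples above appear as a square and a hexagon. Otherwise the pairs form a path or a triangle, and the relation can be rewritten in terms of one pair, where linear independence finishes the proof. The conclusion is slightly sharper than in \cite{kstt}, because the semi-graphoid pair is always found on the side with three terms. We also reprove the other two new theorems of that paper, Theorems 5.1 and 6.1. No result of \cite{kstt} is used.

Apart from \cite{kstt}, the closest earlier work is the following. Studen\'y \cite{stu1994} showed that the semi-graphoid closure of any two statements is the model of a probability distribution, a much more difficult result related to the case of two terms. Hemmecke et al.\ \cite{hmssw} view elementary statements as squares of a cube and state that the semi-graphoid relations span all relations. They also compute the Markov basis for four variables. Further computations are given by Alkeswani \cite{alk}. We know of no proof of the three term theorem for an arbitrary number of variables other than that of \cite{kstt}.

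Our tools are standard. The change of variables $y_i=x_i-1$ below is the M\"obius transform which also underlies characteristic imsets \cite{hls}. The edge vectors of the cube appear in the work of Johnson and Semnani \cite{js} on imsets of directed graphs. The decomposition of a circulation into cycles is classical, and Section \ref{sec:kernel} is the usual computation of syzygies among monomials.

The paper is arranged as follows. Section \ref{sec:basic} introduces the polynomial notation. Section \ref{sec:small} contains the complete proof of the classification. Sections \ref{sec:kernel} and \ref{sec:faces}, which are not needed for it, treat the integer kernel and the faces of semi-elementary imsets.

\section{Basic facts on imsets as polynomials}
\label{sec:basic}

Let $N$ be a finite set. As in \cite{stu2005}, juxtaposition of sets means union, and an element is identified with its singleton. The symmetric difference is denoted by $\sd$. Take indeterminates $x_i$, $i\in N$, and put
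\[
y_i=x_i-1,\qquad x^S=\prod_{i\in S}x_i,\qquad y^S=\prod_{i\in S}y_i .
\]
We identify a real function $u$ on the subsets of $N$ with the polynomial $\sum_S u(S)x^S$. For disjoint $A,B,C\subseteq N$ with $A,B\neq\emptyset$, the \emph{semi-elementary imset} is
\[
\ut{A}{B}{C}=x^{ABC}+x^C-x^{AC}-x^{BC}=(x^A-1)(x^B-1)\,x^C .
\]
The set $\cE(N)$ of \emph{elementary imsets} consists of
\begin{equation}
\label{eq:elem}
\ut{a}{b}{C}=y_ay_b\,x^C .
\end{equation}
We call the unordered pair $ab$ the \emph{direction} of $\ut{a}{b}{C}$. By \eqref{eq:elem}, \emph{the elementary imsets of one direction are linearly independent}.

For distinct $a,b,c\notin C$ we have the \emph{two by two relation}
\begin{equation}
\label{eq:22}
\ut{a}{b}{C}+\ut{a}{c}{bC}=\ut{a}{c}{C}+\ut{a}{b}{cC},
\end{equation}
since both sides equal $y_a(x_bx_c-1)x^C$. Two imsets forming one side of such a relation are called a \emph{basic pair}.

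We will use \eqref{eq:22} to change directions. For any $\ut{a}{b}{C}$ and any $c\notin ab$, there are elementary imsets $p,q$ of direction $ac$ such that
\begin{equation}
\label{eq:exchange}
\ut{a}{b}{C}-\ut{a}{b}{C\sd c}=q-p,
\qquad \{\ut{a}{b}{C},\,p\}\ \text{is a basic pair}.
\end{equation}
This is \eqref{eq:22} with $C\setminus c$ in place of $C$, read from left to right if $c\notin C$ and from right to left if $c\in C$.

\section{Small relations and cycles in the cube}
\label{sec:small}

By a \emph{relation} we mean an equality
\begin{equation}
\label{eq:rel}
\alpha_1u_1+\dots+\alpha_ku_k=\beta_1v_1+\dots+\beta_mv_m ,
\end{equation}
where $k,m\ge1$, the coefficients are positive reals, and $u_1,\dots,u_k,v_1,\dots,v_m$ are distinct elementary imsets. The $u_i$ are the \emph{left terms} and the $v_j$ are the \emph{right terms}. An example, for distinct $a,b_1,b_2,b_3\notin C$, is the \emph{cyclic relation}
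\begin{equation}
\label{eq:33}
\begin{split}
&\ut{a}{b_1}{b_2C}+\ut{a}{b_2}{b_3C}+\ut{a}{b_3}{b_1C}\\
&\qquad=\ut{a}{b_2}{b_1C}+\ut{a}{b_3}{b_2C}+\ut{a}{b_1}{b_3C}.
\end{split}
\end{equation}

\begin{theorem}
\label{thm:main}
There is no relation \eqref{eq:rel} with $k=1$. A relation with $k=2$ is a positive multiple of a two by two relation \eqref{eq:22}. For a relation with $k=3$, either two of its left terms form a basic pair, or it is a positive multiple of a cyclic relation \eqref{eq:33}.
\end{theorem}

In \cite{kstt} a relation is said to contain a second one if it has all left terms of the second on its left side, or all right terms of the second on its right side. Thus Theorem \ref{thm:main} implies Theorems 6.2 and 6.3 of \cite{kstt}.

We prepare two lemmas. The first holds for every $k$.

\begin{lemma}
\label{lem:dir}
Consider a relation \eqref{eq:rel}.
\begin{enumerate}
\item[(i)] The coefficients of the terms of any given direction have the same sum on both sides. In particular, the same directions occur on both sides.
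\item[(ii)] Suppose that $\ut{a}{b}{C}$ is the only left term of direction $ab$, and that $\ut{a}{b}{D}$ is a right term. If $c\in C\sd D$, then the direction $ac$ or $bc$ occurs in the relation.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $x_i=1$ for all $i\notin ab$. The terms of direction $ab$ become $y_ay_b$ and all other terms vanish.

(ii) Suppose that neither $ac$ nor $bc$ occurs, and put $x_i=1$ for all $i\notin abc$. Again only the terms of direction $ab$ survive. After division by $y_ay_b$, the left side is a multiple of $x^{C\cap c}$, while the right side contains $x^{D\cap c}$ with a positive coefficient. Hence $C\cap c=D\cap c$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:star}
The assertions of Theorem \ref{thm:main} hold for relations with $k\le3$ in which the directions of all left terms contain a common element $a$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:dir}(i), every term has the form $\ut{a}{b}{C}=y_a(x^{bC}-x^C)$. We define a directed graph on the subsets of $N\setminus a$. A left term $\ut{a}{b}{C}$ gives an \emph{up arrow} $C\to bC$, and a right term gives a \emph{down arrow} $bC\to C$. Each arrow is weighted by the coefficient of its term. Divided by $y_a$, the relation says that inflow equals outflow at every vertex. It is therefore a positive combination of simple directed cycles: follow arrows until a vertex repeats, subtract the cycle found with its least weight, and continue.

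Each cycle has the same number $r\le k$ of up and down arrows. Since the terms are distinct, $r\ge2$. This excludes $k=1$. Note that two consecutive up arrows $C\to bC\to bcC$ are a basic pair.

Consider a cycle without two consecutive up arrows. It must alternate,
\[
C_1\to T_1\to C_2\to\dots\to C_r\to T_r\to C_1,
\]
where $T_i=C_i\cup C_{i+1}$ with indices modulo $r$. The $T_i$ are distinct and of equal size. Hence $r\neq2$, so $r=3$ and $C_3\not\subseteq T_1$. Write $C_1=b_2C$ and $C_2=b_1C$, and take $b_3\in C_3\setminus T_1$. The set $C_3$ has only one element outside $C_1$ and only one outside $C_2$, so $C_3=b_3C$. The cycle is thus the hexagon
\[
b_2C\to b_1b_2C\to b_1C\to b_1b_3C\to b_3C\to b_2b_3C\to b_2C,
\]
which is the relation \eqref{eq:33}.

If $k=2$, it follows that every cycle has two consecutive up arrows. It is then a square $C\to bC\to bcC\to cC\to C$, which is the relation \eqref{eq:22}. If $k=3$ and no two left terms form a basic pair, then every cycle is a hexagon as above. In both cases each cycle uses all $k$ up arrows, and the displayed forms show that it is determined by them. So there is only one cycle, and the relation is a positive multiple of it.
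\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k\le3$. By Lemma \ref{lem:star} we may assume that the directions of the left terms have no common element.

The direction of each left term meets that of another left term. Indeed, if this failed for $\ut{a}{b}{C}$, then Lemma \ref{lem:dir}(i) would give a right term $\ut{a}{b}{D}$ with $D\ne C$, contrary to Lemma \ref{lem:dir}(ii). As there is no common element, it follows that $k=3$ and that the three directions are distinct and form a path or a triangle. So we may assume that $u_1,u_2,u_3$ have the directions
\[
ab,\quad bc,\quad cd,
\]
where $d=a$ in the case of the triangle.

Write $u_1=\ut{a}{b}{C}$. The only element outside $ab$ which forms one of these directions with $a$ or $b$ is $c$. By Lemma \ref{lem:dir}, the only right term of direction $ab$ is therefore $v=\ut{a}{b}{C\sd c}$, and its coefficient is $\alpha_1$. By \eqref{eq:exchange}, with $a$ and $b$ interchanged, we have $u_1-v=q-p$, where $p,q$ have direction $bc$ and $\{u_1,p\}$ is a basic pair.

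By symmetry there is just one right term $v'$ of direction $cd$, and its coefficient is $\alpha_3$. Moreover $u_3-v'=q'-p'$, where $p',q'$ have direction $bc$ and $\{u_3,p'\}$ is a basic pair. Substituting into \eqref{eq:rel} we obtain
\[
\alpha_2u_2+\alpha_1q+\alpha_3q'
=\alpha_1p+\alpha_3p'+\sum_{v_j\text{ of direction }bc}\beta_jv_j .
\]
All imsets here have direction $bc$. By linear independence $u_2$ must occur on the right, and it is none of the $v_j$. Hence $u_2=p$ or $u_2=p'$, and $u_2$ forms a basic pair with $u_1$ or with $u_3$.
\end{proof}

\begin{remark}
The two alternatives for $k=3$ exclude each other, because the conditioning sets in a basic pair differ in size by one. For $k=4$ new relations without a basic pair appear, for example
\begin{align*}
&\ut{1}{2}{\emptyset}+\ut{3}{4}{\emptyset}+\ut{2}{4}{13}+\ut{1}{3}{24}\\
&\qquad=\ut{1}{3}{\emptyset}+\ut{2}{4}{\emptyset}+\ut{3}{4}{12}+\ut{1}{2}{34}
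\end{align*}
from \cite[Section 5]{hmssw}. Its directions form a cycle of length four.
\end{remark}

\section{Generators of the integer kernel}
\label{sec:kernel}

Let $\mathcal{U}_N$ be the linear map on $\mathbb{Z}^{\cE(N)}$ which sends the unit vector $\dt{a}{b}{C}$ to $\ut{a}{b}{C}$. The following is Theorem 6.1 of \cite{kstt}.

\begin{theorem}
\label{thm:kernel}
The kernel of $\mathcal{U}_N$ is generated over $\mathbb{Z}$ by the vectors
\begin{equation}
\label{eq:move}
\dt{a}{b}{C}+\dt{a}{c}{bC}-\dt{a}{c}{C}-\dt{a}{b}{cC}.
\end{equation}
\end{theorem}

\begin{proof}
Take a symbol $e_{ab}$ for each direction and write $\dt{a}{b}{C}=x^Ce_{ab}$. Then $\mathcal{U}_N$ replaces $e_{ab}$ by $y_ay_b$, and \eqref{eq:move} is $x^C(y_be_{ac}-y_ce_{ab})$.

For any $S\subseteq N$, the families $\{x^C\}_{C\subseteq S}$ and $\{y^C\}_{C\subseteq S}$ are bases of the same $\mathbb{Z}$-module. Hence the elements
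\[
[ab;F]=y^{F\setminus ab}e_{ab},\qquad ab\subseteq F\subseteq N,
\]
form a basis of $\mathbb{Z}^{\cE(N)}$. For the same reason, the vectors \eqref{eq:move} generate the same module as the differences $[ac;F]-[ab;F]$ with $abc\subseteq F$.

Now $\mathcal{U}_N$ sends $[ab;F]$ to $y^F$, and the $y^F$ are linearly independent. So the kernel is generated by the differences of two basis elements with the same $F$. If their directions meet, the difference has the above form. If the directions are disjoint, say $ab$ and $cd$, pass through $[ac;F]$.
\end{proof}

\section{Faces of semi-elementary imsets}
\label{sec:faces}

Fix $\ut{A}{B}{C}$ and put
\[
\EABC=\{\ut{a}{b}{\Gamma}\in\cE(N)\mid a\in A,\ b\in B,\ C\subseteq\Gamma\subseteq ABC\}.
\]
Let $1_{F\subseteq\bullet}$ and $1_{F\supseteq\bullet}$ be the indicator functions of the supersets and of the subsets of $F$, respectively. The set $\MABC$ of \cite{kstt} consists of four families:
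\begin{enumerate}
\item[(1)] $1_{F\subseteq\bullet}$ with $C\subseteq F\subseteq AC$;
\item[(2)] $1_{F\subseteq\bullet}$ with $C\subsetneq F\subseteq BC$;
\item[(3)] $1_{F\supseteq\bullet}$ with $F\subseteq ABC$ and $C\not\subseteq F$;
\item[(4)] $1_{F\subseteq\bullet}$ with $F\not\subseteq ABC$.
\end{enumerate}
We use the inner product $\langle u,f\rangle=\sum_Su(S)f(S)$. The following is Theorem 5.1 of \cite{kstt}.

\begin{theorem}
\label{thm:face}
The elementary imsets orthogonal to every function in $\MABC$ are exactly the members of $\EABC$.
\end{theorem}

\begin{proof}
The number $\langle u,1_{F\subseteq\bullet}\rangle$ is the coefficient of $y^F$ in $u$. The number $\langle u,1_{F\supseteq\bullet}\rangle$ is the value of $u$ at the indicator vector of $F$. For $u=\ut{a}{b}{\Gamma}=y_ay_b\prod_{i\in\Gamma}(1+y_i)$ this gives
\begin{equation}
\label{eq:tests}
\langle u,1_{F\subseteq\bullet}\rangle=1_{\{ab\subseteq F\subseteq ab\Gamma\}},\qquad
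\langle u,1_{F\supseteq\bullet}\rangle=1_{\{\Gamma\subseteq F\subseteq N\setminus ab\}}.
\end{equation}
Thus $u$ is orthogonal to family (4) if and only if $ab\Gamma\subseteq ABC$ (for necessity take $F=ab\Gamma$). Given this, it is orthogonal to (3) if and only if $C\subseteq\Gamma$ (take $F=\Gamma$). Given both, we have $ab\subseteq AB$, and $u$ is orthogonal to (1) and (2) if and only if $ab$ is contained in neither $A$ nor $B$ (take $F=abC$). These three conditions define $\EABC$.
\end{proof}

\begin{corollary}
In the cone generated by $\cE(N)$, consider the face containing $\ut{A}{B}{C}$ in its relative interior. Its extreme rays are spanned by the members of $\EABC$, and its dimension is $(2^{|A|}-1)(2^{|B|}-1)$.
\end{corollary}

\begin{proof}
By \eqref{eq:tests} and Theorem \ref{thm:face}, the sum of the functions in $\MABC$ is non-negative on $\cE(N)$ and vanishes exactly on $\EABC$. So $\EABC$ generates a face. Each elementary imset $u$ spans an extreme ray. Indeed, in a non-negative combination of elementary imsets equal to $u$, only the direction of $u$ can occur by the substitution in Lemma \ref{lem:dir}(i), and then only $u$ can occur by linear independence.

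For any ordering $a_1,a_2,\dots$ of $A$ we have $x^A-1=\sum_iy_{a_i}x_{a_1}\cdots x_{a_{i-1}}$, and similarly for $B$. Multiplying these expansions and $x^C$ expresses $\ut{A}{B}{C}$ as a sum of members of $\EABC$. Every member occurs for some pair of orderings. Averaging over all orderings shows that $\ut{A}{B}{C}$ lies in the relative interior of the face.

Finally, by the change of basis used in Section \ref{sec:kernel}, the span of $\EABC$ has the basis $x^Cy^F$, where $F\subseteq AB$ meets both $A$ and $B$. There are $(2^{|A|}-1)(2^{|B|}-1)$ such sets $F$.
\end{proof}

\end{document}
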